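\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\T}{\intercal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\ow}{\overline{w}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}
\title{Relative and Absolute Compression Errors Together Keep Push-Pull Away from Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust compressed push-pull method (RCPP) finds stationary points over directed networks in spite of relative and absolute compression errors. We ask whether these errors can also keep it away from saddle points. For unbiased compressors whose error has both parts in every direction, we prove that almost surely every cluster point of RCPP is second-order stationary. This holds from every initial point, with constant step-sizes, however fast the dynamic scaling $s_k$ decays, and with no assumption on the set of stationary points. It requires an imbalance between the step-sizes and the network weights, which we show to be necessary. Neither error suffices alone. With absolute errors only, no scaling sequence gives this guarantee, and one second-order stationary cluster point is guaranteed if and only if $\sum_k\log^{-2}(3+1/s_k)=\infty$. In particular, under geometric scaling or exact communication, all cluster points can be strict saddles for a whole ball of initial points.
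\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsider} $n$ agents that communicate over a directed network in order to solve
\begin{equation}\label{problem}
\min_{x\in\RR^p} f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the smooth nonconvex function $f_i$ is private to agent $i$. A stationary point of $f$ is a \emph{strict saddle} if its Hessian has a negative eigenvalue, and is \emph{second-order stationary} (SOS) otherwise.

The Push-Pull/AB method \cite{Xin,Pu} handles \eqref{problem} with constant step-sizes. Its messages can be shortened by difference compression \cite{Koloskova,Song}, which controls relative errors, and by dynamic scaling \cite{Kajiyama}, which controls absolute errors. Liao, Li, Pu and Chang \cite{Liao} combined the two in RCPP. For compressors with both kinds of error and a geometrically decaying scale $s_k$, they obtained an $O(1/K)$ rate to stationarity, and a linear rate under the Polyak-\L{}ojasiewicz (PL) condition. Still larger classes of compressors are treated in \cite{Wang}. These guarantees are of first order, and in them the compression error is purely a cost.

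Second-order guarantees usually come from one of two sources. The first is random initialization, which prevents \emph{convergence} to a strict saddle for gradient descent \cite{Lee,Panageas} and for gradient tracking \cite{Daneshmand}. An extra hypothesis, such as the Kurdyka-\L{}ojasiewicz inequality, is then used to make the iterates converge. The second is noise. Stochastic approximation with diminishing step-sizes does not converge to unstable points or to suitable manifolds of them \cite{Pemantle,Brandiere,Mertikopoulos}, and random coordinate selection has a similar effect \cite{ChenLiLu}. Injected perturbations, tuned to a target accuracy, make some iterate approximately SOS \cite{Jin}, also with gradient tracking \cite{Tziotis} or compression \cite{Avdiukhin,ChenLiChi}. The closest work is by Bo and Wang \cite{Bo}, who proposed letting quantization supply the noise. They use a gradient method on undirected graphs with diminishing step-sizes and a specially designed switching quantizer.

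The noise in RCPP is different. It is designed to vanish, possibly exponentially fast, its size depends on the state, and it leaves the network averages unchanged when it enters. We ask which of the two errors of \cite{Liao}, if any, can nevertheless repel the iterates from strict saddles. Our contributions are as follows.
\begin{itemize}
\item When both errors are present, almost surely \emph{all cluster points} of the unmodified RCPP are SOS, from every initial point and for every scaling sequence. Unlike the results above, this excludes accumulation at strict saddles even when the iterates do not converge. The $O(1/K)$ and linear rates are retained.
\item With absolute errors alone, that conclusion fails for every scaling sequence. We find the exact condition on $s_k$ under which at least one cluster point is SOS. The geometric scaling of \cite{Liao} violates it. Exact communication fails as well, even with random initialization.
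\item The positive results hold if and only if the products $\lambda_i[u_R]_i$ are not all equal, where $\lambda_i$ is the step-size of agent $i$ and $u_R$ is the Perron vector of the pull matrix. Thus directed networks and uncoordinated step-sizes are an advantage here.
\end{itemize}

\begin{table}[t]
\centering
\caption{Almost sure guarantees of RCPP that hold for all coercive objectives, dimensions and initial points, when the $\lambda_i[u_R]_i$ are not all equal. Here $\iota_k=\log(3+1/s_k)$.}
\label{table}
\begin{tabular}{@{}lccc@{}}
\hline
compressor & no convergence & some cluster & all cluster\\
 & to a strict saddle & point is SOS & points are SOS\\
\hline
exact or relative & $\times$ & $\times$ & $\times$\\
absolute & $\checkmark$ & iff $\sum_k\iota_k^{-2}=\infty$ & $\times$\\
\textbf{mixed} & $\checkmark$ & $\checkmark$ & $\checkmark$\\
\hline
\end{tabular}
\end{table}

Table~\ref{table} collects the results. Section~\ref{sec:form} gives the assumptions and Section~\ref{sec:method} recalls the method. Section~\ref{sec:analysis} contains the analysis and Section~\ref{sec:concl} concludes. Most proofs are in the Appendix.

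\textbf{Notation}: The rows of $X,Y\in\RR^{n\times p}$ are the agents' vectors $x_i,y_i$, and $\nabla F(X)$ has rows $\nabla f_i(x_i)$. The symbol $\norm{\cdot}$ is the Euclidean norm for vectors and such arrays, and the operator norm for linear maps. For a random vector, $\norm{z}_{L^2}=(\EE\norm z^2)^{1/2}$.

\section{Problem Formulation}\label{sec:form}
\subsection{Communication graphs and objective functions}
\begin{assumption}\label{as:net}
We have $n\ge2$. The matrix $R$ is row stochastic, $C$ is column stochastic, and both are irreducible.
\end{assumption}
Let $u_R^\T R=u_R^\T$ and $Cu_C=u_C$, with $\one^\T u_R=\one^\T u_C=n$. Put $\pi=u_R/n$, $\Pi_R=I-\one\pi^\T$ and $\Pi_C=I-u_C\one^\T/n$.

\begin{assumption}\label{as:f}
Each $f_i$ has a $\rho$-Lipschitz Hessian with $\norm{\nabla^2f_i}\le L$, where $\rho,L>0$, and $f$ is bounded below.
\end{assumption}

\subsection{Two types of compression error}
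\begin{assumption}\label{as:c}
Each call of $\cC$ uses fresh randomness. There are $r,\sigma>0$ and $\delta\in(0,1]$ such that every outcome satisfies
\[
\norm{\cC(z)/r-z}\le(1-\delta)\norm z+\sigma,\qquad z\in\RR^p.
\]
\end{assumption}
This is the pathwise form of the unified assumption in \cite{Liao}, and it implies that assumption with other constants. To make use of the errors, we also need lower bounds on them.

\begin{definition}
Let $\cC$ satisfy Assumption~\ref{as:c} and $\EE\,\cC(z)=z$. It is of \emph{absolute type} if $r=\delta=1$ and $\operatorname{Cov}\cC(z)\succeq\nu^2I$. It is of \emph{mixed type} if $\operatorname{Cov}\cC(z)\succeq\nu^2(1+\norm z^2)I$. In both cases $\nu>0$ does not depend on $z$.
\end{definition}

\begin{remark}
Both types are realized by rounding with two independent dithers $u,u'$, uniform on $[0,1]^p$ (see \cite{Gray}):
\[
\cC(z)=\phi\,\big\lfloor z/\phi+u+u'-\tfrac12\one\big\rfloor .
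\]
The coordinate errors are independent and centered, are bounded by $3\phi/2$, and have variance at least $\phi^2/12$. The choice $\phi=1$ gives the absolute type. The choice $\phi=1+\lfloor\norm z/(3\sqrt p)\rfloor$, which resembles the quantizer with integer norm in \cite{Liao}, gives the mixed type with $r=1$ and $\delta=1/2$. Its message is $\phi$ and an integer vector of norm at most $5\sqrt p$, that is, $O(p+\log\phi)$ bits.
\end{remark}

\section{The Robust Compressed Push-Pull Method}\label{sec:method}
A \emph{scaling sequence} is any positive, nonincreasing, square-summable sequence $s_k$. We write $\iota_k=\log(3+1/s_k)$ and $G^k=\nabla F(X^k)$. RCPP starts from a given $X^0$, with $Y^0=G^0$ and $H_x^0=H_y^0=0$. After the stored neighbor sums are eliminated, Algorithm~1 of \cite{Liao} reads
\begin{equation}\label{rcpp}
\begin{aligned}
\tX^k&=X^k-\Lambda Y^k,\qquad\qquad Z_x^k=\tX^k-H_x^k,\\
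X^{k+1}&=\tX^k-\gamma_x(I-R)(\tX^k+E_x^k),\\
H_x^{k+1}&=H_x^k+\alpha_x(Z_x^k+E_x^k),\\
\tY^k&=Y^k+G^{k+1}-G^k,\quad\ Z_y^k=\tY^k-H_y^k,\\
Y^{k+1}&=\tY^k-\gamma_y(I-C)(\tY^k+E_y^k),\\
H_y^{k+1}&=H_y^k+\alpha_y(Z_y^k+E_y^k).
\end{aligned}
\end{equation}
We call a row $z$ of $Z_x^k$ or $Z_y^k$ an \emph{innovation}. The corresponding row $s_k\cC(z/s_k)-z$ of $E_x^k$ or $E_y^k$ is its \emph{error}. Let $\cF_k$ be generated by the errors before iteration $k$. Put $R_\gamma=I-\gamma_x(I-R)$ and $C_\gamma=I-\gamma_y(I-C)$.

Write $\Lambda=\operatorname{diag}(\lambda_i)=\lambda\Lambda_0$, where $\lambda>0$, $\Lambda_0\succeq0$ and $\pi^\T\Lambda_0u_C=1$. Define
\begin{gather*}
\ox^k=(X^k)^\T\pi,\qquad \oy^k=\tfrac1n(Y^k)^\T\one,\qquad \kappa=\lambda L,\\
b=\Lambda_0\pi-\tfrac1n\one,\qquad \chi_k=\lambda_{\min}(\nabla^2f(\ox^k)).
\end{gather*}
By induction $\one^\T Y^k=\one^\T G^k$. Since $b^\T u_C=0$, we also have
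\begin{equation}\label{mean}
\ox^{k+1}=\ox^k-\lambda\oy^k-\lambda(\Pi_CY^k)^\T b .
\end{equation}
Note that $b=0$ exactly when all the $\lambda_i[u_R]_i$ are equal.

Throughout, Assumptions~\ref{as:net}--\ref{as:c} hold and
\[
\alpha_x,\alpha_y\in(0,1/r],\quad \gamma_x,\gamma_y\in(0,\gamma_0],\quad \kappa\le\kappa_0 .
\]
Here $\gamma_0\in(0,1/2]$ is sufficiently small in terms of $R,C,r,\delta,\alpha_x,\alpha_y$. A constant is \emph{structural} if it depends only on these data and on $\gamma_x,\gamma_y,\Lambda_0$. The bound $\kappa_0>0$ is a sufficiently small structural constant. In particular, it does not depend on $\nu$ or on the curvature at the saddles.

\section{Convergence Analysis}\label{sec:analysis}
We first show that the mean iterate performs an inexact gradient descent. Next we show that, near a strict saddle, a large enough displacement keeps growing whatever the later errors are, and that the tracker errors can create such a displacement. A relative error is comparable to the current motion, so it can do this at every scale. An absolute error starts the process from rest.

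\subsection{Auxiliary results}
Put $\varsigma_k=(1+L)\sigma s_k$. We use \eqref{rcpp} in two settings.
\begin{itemize}
\item[(a)] A run of RCPP. Here $g^k=\nabla f(\ox^k)$ and $\tau_k=0$.
\item[(b)] The rows of $G^k$ are $A_i^kx_i^k$ with $\norm{A_i^k}\le L$, we have $\one^\T Y^0=\one^\T G^0$ and $r=\delta=1$, and the errors are arbitrary vectors of norm at most $2\sigma s_k$. Here $g^k=\frac1n\sum_iA_i^k\ox^k$ and $\tau_k=\max_i\norm{A_i^{k+1}-A_i^k}$.
\end{itemize}

\begin{lemma}\label{lem:fast}
There are structural constants $\beta\in(0,1)$ and $M\ge1$, and a quantity $m_k$ that is within structural factors of
\[
L\norm{\Pi_RX^k}+L\norm{X^k-H_x^k}+\norm{\Pi_CY^k}+\norm{Y^k-H_y^k},
\]
such that in both settings
\begin{align}
&\norm{\ox^{k+1}-\ox^k+\lambda g^k}\le M\lambda m_k,\label{f1}\\
&m_{k+1}\le\beta m_k+M(\kappa\norm{g^k}+\tau_k\norm{\ox^k}+\varsigma_k),\label{f2}\\
&L\norm{X^{k+1}-X^k}\le M(m_k+\kappa\norm{g^k}+\varsigma_k).\label{f3}
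\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:fast}.\end{proof}

The \emph{activity} of a run is $a_k=\norm{\nabla f(\ox^k)}+m_k+\varsigma_k$. The next lemma is a pathwise version of the first-order results in \cite{Liao}.

\begin{lemma}\label{lem:budget}
There is a deterministic $B<\infty$ with $\sum_ka_k^2\le B$. If $f$ is coercive, the iterates are bounded. If $f$ satisfies the PL condition and $s_k$ decays geometrically, then $f(\ox^k)-\inf f$ and $m_k$ tend to zero linearly.
\end{lemma}
\begin{proof}
Smoothness, $\kappa\le1$ and \eqref{f1} give
\[
f(\ox^{k+1})\le f(\ox^k)-\tfrac\lambda2\norm{g^k}^2+\tfrac\lambda2M^2m_k^2.
\]
By \eqref{f2}, $m_{k+1}^2\le\beta m_k^2+O(\kappa^2\norm{g^k}^2+\varsigma_k^2)$. For a large structural $M'$ and small $\kappa$, the function $\Omega_k=f(\ox^k)-\inf f+M'\lambda m_k^2$ therefore satisfies
\[
\Omega_{k+1}\le\Omega_k-\tfrac\lambda4(\norm{g^k}^2+m_k^2)+O(\lambda\varsigma_k^2).
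\]
Summing gives the first two claims. Under the PL condition, the subtracted term is at least a fixed multiple of $\Omega_k$, which gives the third.
\end{proof}
In particular, the agents reach consensus and every cluster point is stationary.

For the next two lemmas, let $A_1,\dots,A_n$ be symmetric with $\norm{A_i}\le L$, and suppose that $A=\frac1n\sum_iA_i$ has a negative eigenvalue. Let $-2\mu$ be the negative eigenvalue closest to zero and put $q=1+\lambda\mu$. Then $-\mu$ is at distance at least $\mu$ from the spectrum of $A$.

\begin{lemma}\label{lem:dich}
There are a structural $\epsilon_0>0$ and a constant $\Gamma\ge1$, which also depends on $\lambda,\mu,L$, with the following property. Suppose that vectors $v^k,g^k$ and numbers $m_k\ge0$ satisfy $v^0=0$, $m_0\le d$ and, for $k<T$,
\begin{align*}
&\norm{v^{k+1}-v^k+\lambda g^k}\le M\lambda m_k,\\
&m_{k+1}\le\beta m_k+M(\kappa\norm{g^k}+2\epsilon_0\mu\norm{v^k}+d),\\
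&\norm{g^k-Av^k}\le\epsilon_0\mu\norm{v^k}+d .
\end{align*}
Then
\begin{equation}\label{dich}
q^{-k}\norm{v^k}\le\Gamma\big(d+q^{-T}\norm{v^T}\big),\qquad k\le T.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:dich}.\end{proof}

The \emph{frozen system} is \eqref{rcpp} with $\nabla f_i(x)=A_ix$ and zero initial state, where the errors are regarded as free inputs. It is linear and time invariant.

\begin{lemma}\label{lem:pole}
Suppose that $b_{i_*}\ne0$. In the frozen system, let $\cK_t$ be the matrix that maps row $i_*$ of $E_y^0$ to $\ox^t$. Then $\sup_tq^{-t}\norm{\cK_t}=\infty$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:pole}.\end{proof}

These two lemmas lead to the key estimate.

\begin{lemma}\label{lem:key}
Let $b\ne0$ and $\theta>0$, and let $\cC$ be of mixed or absolute type. There is $c>0$ such that the following holds for all $k$, with $T_k=\lceil\iota_k/c\rceil$. On the event $\{\chi_k\le-\theta\}$, with probability at least $c$ given $\cF_k$, some $l\in[k,k+T_k]$ satisfies
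\begin{align*}
a_l&\ge c&&\text{(mixed type)},\\
a_l+\norm{\ox^l-\ox^k}&\ge c&&\text{(absolute type)}.
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:key}.\end{proof}

\begin{remark}
Under absolute errors the iterates leave the saddle, but they may leave slowly and use little of the budget $B$. Under mixed errors they leave at a speed bounded away from zero.
\end{remark}

\subsection{Mixed errors: all cluster points are SOS}
\begin{theorem}\label{thm:mixed}
Let $b\ne0$ and let $\cC$ be of mixed type. For every scaling sequence and every $X^0$,
\[
\liminf_{k\to\infty}\lambda_{\min}(\nabla^2f(\ox^k))\ge0\quad\text{almost surely}.
\]
Hence, almost surely, every cluster point of every agent's iterates is SOS. Moreover, $\sum_k\PP(\chi_k\le-\theta)/\iota_k<\infty$ for each $\theta>0$.
\end{theorem}
\begin{proof}
Fix $\theta$ and let $\mathcal D_K$ be the event that $a_l\ge c$ for some $l\ge K$. By Lemma~\ref{lem:key}, $\PP(\mathcal D_K\mid\cF_k)\ge c$ whenever $k\ge K$ and $\chi_k\le-\theta$. By L\'evy's zero-one law, these conditional probabilities tend to the indicator of $\mathcal D_K$. So, up to a null set, if $\chi_k\le-\theta$ infinitely often then every $\mathcal D_K$ occurs. This is impossible because $a_l\to0$. Taking $\theta=1,\frac12,\frac13,\dots$ proves the first claim.

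Next, for every $l$,
\begin{equation}\label{overlap}
\sum_{k:\,k\le l\le k+T_k}T_k^{-1}\le2.
\end{equation}
Indeed, if $k'$ is the least index in the sum, then there are at most $T_{k'}+1$ terms, each at most $1/T_{k'}$. Lemma~\ref{lem:key} gives $c^3\PP(\chi_k\le-\theta)\le\EE\sum_{l=k}^{k+T_k}a_l^2$. Divide by $T_k$, sum over $k$, and apply \eqref{overlap} and Lemma~\ref{lem:budget}.
\end{proof}

\subsection{Absolute errors: the exact condition on the scaling}
\begin{theorem}\label{thm:abs}
Let $b\ne0$ and let $\cC$ be of absolute type. For every scaling sequence and every $X^0$, the probability that $\ox^k$ converges to a strict saddle is zero. If
\begin{equation}\label{crit}
\sum_k\frac1{\log^2(3+1/s_k)}=\infty,
\end{equation}
then $\limsup_k\chi_k\ge0$ almost surely, so that for coercive $f$ some cluster point is SOS.
\end{theorem}
\begin{proof}
Let $\mathcal E_{K,\theta}$ be the event that $\chi_k\le-\theta$ and $a_l+\norm{\ox^l-\ox^k}<c$ for all $l\ge k\ge K$. Its probability given $\cF_k$ is at most $1-c$ for every $k\ge K$, so it is null by L\'evy's law. Convergence to a strict saddle implies $\mathcal E_{K,\theta}$ for some $K$ and some rational $\theta$.

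By \eqref{f1}, the event in Lemma~\ref{lem:key} forces $\sum_{l=k}^{k+T_k}a_l$ to exceed a positive constant. By the Cauchy-Schwarz inequality, $\sum_{l=k}^{k+T_k}a_l^2\ge c'/T_k$ on that event, for some $c'>0$. With \eqref{overlap} and Lemma~\ref{lem:budget} we get $\sum_k\PP(\chi_k\le-\theta)/\iota_k^2<\infty$. Under \eqref{crit} this implies $\liminf_k\PP(\chi_k\le-\theta)=0$. Hence the event that $\chi_k\le-\theta$ for all large $k$ is null.
\end{proof}

Condition \eqref{crit} cannot be weakened, and the $\limsup$ can never be replaced by a $\liminf$.

\begin{theorem}\label{thm:trap}
There is an absolute constant $p_0$ such that the following holds for $p\ge p_0$. Let $r=\delta=1$, so that $\norm{\cC(z)-z}\le\sigma$. Fix $L,\rho$, the parameters of RCPP, a scaling sequence and a bounded set $\mathcal X\subset\RR^{n\times p}$. Then there are $\theta>0$ and a coercive $f_1=\dots=f_n=f$ satisfying Assumption~\ref{as:f} such that, for every $X^0\in\mathcal X$ and every outcome of the errors:
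\begin{itemize}
\item[(i)] if \eqref{crit} fails, then $\chi_k\le-\theta$ for all $k$, so all cluster points are strict saddles;
\item[(ii)] if \eqref{crit} holds, then $\chi_k\le-\theta$ infinitely often, so some cluster point is a strict saddle.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:trap}.\end{proof}

\begin{remark}
The sequence $s_k=\exp(-k^a)$, $a>0$, satisfies \eqref{crit} exactly when $a\le1/2$. For the absolute type, $\EE\norm{\Pi_RX^{k+1}}^2$ is at least a constant times $s_k^2$, so linear convergence in mean square forces geometric decay of $s_k$. Thus no scaling sequence gives both the linear PL rate and an SOS cluster point in general. For the mixed type, geometric scaling gives both.
\end{remark}

\begin{remark}
The identity compressor is covered by Theorem~\ref{thm:trap}(i), since it ignores $s_k$. So a coarse quantizer enjoys a guarantee that exact communication lacks, even when $X^0$ is drawn at random from a ball. This is consistent with \cite{Lee,Daneshmand}, because the iterates in our example do not converge.
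\end{remark}

\subsection{Necessity of the absolute error and of the imbalance}
A compressor with only relative error has $\cC(0)=0$. If the origin is a strict saddle common to all $f_i$, RCPP started there never moves. This gives the first row of Table~\ref{table}. The condition $b\ne0$ is needed as well.

\begin{theorem}
Let $b=0$. For every compressor satisfying Assumption~\ref{as:c} and every scaling sequence, there are $f_i$ satisfying Assumption~\ref{as:f}, with $f$ coercive, such that every run from $X^0=0$ converges to a point where $\nabla^2f\prec0$.
\end{theorem}
\begin{proof}
Let $\Phi$ be smooth, equal to $-\norm x^2/2$ on the unit ball and to $\norm x^2$ far away. Put $f(x)=\vartheta\ell^2\Phi(x/\ell)$ and $f_i=[u_R]_if$, with $\vartheta>0$ small and $\ell$ large. Then $m_0=0$. Suppose that $\ox^0=\dots=\ox^k=0$. By \eqref{f2}, $m_k\le M\varsigma_0/(1-\beta)$, so all agents lie in the ball of radius $\ell$. Hence $\oy^k=-\vartheta\ox^k=0$, and \eqref{mean} gives $\ox^{k+1}=0$. Consensus follows from Lemma~\ref{lem:budget}.
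\end{proof}

\begin{remark}
With a common step-size, $b=0$ exactly when $R$ is doubly stochastic. Changing the step-size of one agent then makes $b\neq0$.
\end{remark}

\section{Conclusions}\label{sec:concl}
The two errors that RCPP was built to tolerate play complementary roles near a saddle. Together they make every cluster point SOS, and neither does so alone. Our hypotheses are stronger than those of \cite{Liao}: the matrices are irreducible, the Hessians are Lipschitz, the error bound is pathwise, and the positive results need unbiased errors with full covariance. The constant in Lemma~\ref{lem:key} is not explicit, so we claim no polynomial escape time.

\appendix
\subsection{Proof of Lemma~\ref{lem:fast}}\label{pf:fast}
Both halves of \eqref{rcpp} have the form
\begin{gather*}
\widetilde P=P+J,\quad Z=\widetilde P-H,\quad H^+=H+\alpha(Z+E),\\
P^+=\widetilde P-\gamma(I-W)(\widetilde P+E),
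\end{gather*}
where $W\in\{R,C\}$. Let $\Pi$ be the corresponding projection. Applying Assumption~\ref{as:c} row by row, with $\alpha r\le1$, gives
\begin{align*}
\norm{Z-\alpha(Z+E)}&\le(1-\alpha r\delta)\norm Z+O(\sigma s_k),\\
\norm E&=O(\norm Z+\sigma s_k).
\end{align*}
These bounds also hold in setting (b).

The matrix $(I+W)/2$ is primitive, so it is a strict contraction on the range of $\Pi$ in some Euclidean norm $|\cdot|$. Extend this norm to arrays column by column. By convexity, $I-\gamma(I-W)$ contracts it by a factor $1-c_0\gamma$ for $\gamma\le1/2$. With $U=\Pi P$ and $D=P-H$ we obtain
\begin{align*}
|U^+|&\le(1-c_0\gamma)|U|+M_0\gamma\norm D+O(\norm J+\sigma s_k),\\
\norm{D^+}&\le(1-\alpha r\delta+M_0\gamma)\norm D+M_0\gamma|U|\\
&\quad+O(\norm J+\sigma s_k),
\end{align*}
where $c_0,M_0>0$ do not depend on $\gamma$. For $\gamma\le\gamma_0$, the quantity $N=|U|+\frac{c_0}{2M_0}\norm D$ therefore satisfies
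\begin{align*}
N^+&\le\beta_0N+O(\norm J+\sigma s_k),\\
\norm{P^+-P}&=O(N+\norm J+\sigma s_k),
\end{align*}
with a structural $\beta_0<1$. Call these quantities $N_x$ and $N_y$.

Since $\norm{\oy^k-g^k}\le L\norm{\Pi_RX^k}$, the input $J_x=-\Lambda Y^k$ satisfies $L\norm{J_x}=O(\kappa(\norm{g^k}+LN_x+N_y))$. The input $J_y=G^{k+1}-G^k$ satisfies
\begin{align*}
\norm{J_y}&\le L\norm{X^{k+1}-X^k}+2L\norm{\Pi_RX^k}+\sqrt n\,\tau_k\norm{\ox^k}\\
&=O(LN_x+L\norm{J_x}+\tau_k\norm{\ox^k}+\varsigma_k).
\end{align*}
Let $m_k=LN_x+c'N_y$. For a small structural $c'>0$,
\[
m_{k+1}\le\big(\tfrac{1+\beta_0}2+O(\kappa)\big)m_k+O(\kappa\norm{g^k}+\tau_k\norm{\ox^k}+\varsigma_k).
\]
For small $\kappa_0$ this is \eqref{f2}. The bound on $\norm{P^+-P}$ gives \eqref{f3}, and \eqref{mean} gives \eqref{f1}.

\subsection{Proof of Lemma~\ref{lem:dich}}\label{pf:dich}
We use an exponentially weighted energy estimate, as in the Lyapunov-Perron method. Write $v^{k+1}=(I-\lambda A)v^k+\lambda h^k$, and put
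\[
S=A+\mu I,\quad w_k=q^{-k}v^k,\quad D_k=(w_{k+1}-w_k)/\lambda.
\]
Then $qD_k+Sw_k=q^{-k}h^k$. With $\psi_k=w_k^\T Sw_k$ we have
\[
2D_k^\T Sw_k=(\psi_{k+1}-\psi_k)/\lambda-\lambda D_k^\T SD_k.
\]
Since $1\le q\le2$ and $qI-\lambda S=I-\lambda A\succeq0$,
\begin{align*}
q^{-2k}\norm{h^k}^2&\ge q^{-1}\norm{qD_k+Sw_k}^2\\
&\ge\tfrac12\norm{Sw_k}^2+(\psi_{k+1}-\psi_k)/\lambda.
\end{align*}
Let $\Sigma=\sum_{k<T}\norm{Sw_k}^2$. As $\psi_0=0$ and $S\succeq-LI$,
\begin{equation}\label{energy}
\tfrac12\Sigma\le\sum_{k<T}q^{-2k}\norm{h^k}^2+\tfrac L\lambda\norm{w_T}^2 .
\end{equation}
The choice of $\mu$ gives $\mu\norm w\le\norm{Sw}$ and $\norm{Aw}\le2\norm{Sw}$. Put $\widetilde m_k=q^{-k}m_k$. The hypotheses now yield, with structural constants,
\begin{align*}
\widetilde m_{k+1}&\le\beta\widetilde m_k+O\big((\kappa+\epsilon_0)\norm{Sw_k}+q^{-k}d\big),\\
q^{-k}\norm{h^k}&\le M\widetilde m_k+\epsilon_0\norm{Sw_k}+q^{-k}d .
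\end{align*}
Taking $\ell_2$ norms over $k<T$, we get
\[
\sum_{k<T}q^{-2k}\norm{h^k}^2=O\big((\kappa+\epsilon_0)^2\Sigma+d^2/(\lambda\mu)\big).
\]
For small $\kappa_0$ and $\epsilon_0$, the term in $\Sigma$ is absorbed by the left side of \eqref{energy}. Finally, $\mu^2\norm{w_k}^2\le\Sigma$ for $k<T$, which gives \eqref{dich}.

\subsection{Proof of Lemma~\ref{lem:pole}}\label{pf:pole}
Let $E=E_y^0$ have row $i_*$ equal to $e$, and let all other errors vanish. For large complex $\zeta$, a hat denotes the transform $\widehat X=\sum_kX^k\zeta^{-k}$. All transforms are rational in $\zeta$, and that of $\ox^k$ is $\widehat\cK e$. Put $U=\Pi_RX$, $V=\Pi_CY$, $\xi=(\zeta-1)/\lambda$ and $D=\xi\widehat\cK e$. Let $\mathcal A$ apply $A_i$ to row $i$ of an array. From \eqref{rcpp} and \eqref{mean},
\begin{align*}
\widehat Y&=\widehat V-u_C(D^\T+b^\T\widehat V),\\
(\zeta I-R_\gamma\Pi_R)\widehat U&=-\lambda R_\gamma\Pi_R\Lambda_0\widehat Y,\\
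(\zeta I-C_\gamma\Pi_C)\widehat V&=C_\gamma\Pi_C\mathcal A\big(\lambda\one D^\T+(\zeta-1)\widehat U\big)\\
&\quad-(I-C_\gamma)E .
\end{align*}
On $|\zeta|\ge1$, the two matrices on the left have inverses of norm $O(1/|\zeta|)$. After the first two equations are substituted into the third, the right side depends on $\widehat V$ through a map of norm $O(\kappa)$. So for small $\kappa$ the equations determine $\widehat U$ and $\widehat V$ as linear functions of $(D,e)$, with rational coefficients that have no poles in $|\zeta|\ge1$. Moreover, both
\[
L\widehat U\quad\text{and}\quad\widehat V+(\zeta I-C_\gamma\Pi_C)^{-1}(I-C_\gamma)E
\]
are $O(\kappa(\norm D+\norm e))$. Note that $(I-C_\gamma\Pi_C)^{-1}(I-C_\gamma)=\Pi_C$ and $b^\T\Pi_CE=b_{i_*}e^\T$. Also $\oy^k=A\ox^k+\frac1n(\mathcal AU^k)^\T\one$. The transform of \eqref{mean} thus becomes an identity of rational matrices,
\begin{equation}\label{transfer}
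\big(\xi I+A+\xi P(\zeta)\big)\widehat\cK(\zeta)=Q(\zeta).
\end{equation}
On $|\zeta|\ge1$, the matrices $P$ and $Q$ have no poles, $\norm P=O(\kappa)$, and $Q=b_{i_*}I+O(\kappa+|\zeta-1|)$. All these constants are structural.

Consider the trapezoid $\mu\le\operatorname{Re}\xi\le2L$, $|\operatorname{Im}\xi|\le\operatorname{Re}\xi$. On it $|\zeta-1|\le3\kappa$, so $Q$ is invertible for small $\kappa_0$. On its boundary $\norm{(\xi I+A)^{-1}}\le3/|\xi|$, so $\xi I+A+t\xi P$ is invertible there for all $t\in[0,1]$. For $t=0$, the determinant vanishes at the interior point $2\mu$. By the argument principle, for $t=1$ it vanishes at some interior point $\xi_0$.

By \eqref{transfer}, $\widehat\cK$ has a pole at $1+\lambda\xi_0$, whose modulus exceeds $q$. If $q^{-t}\norm{\cK_t}$ were bounded, $\widehat\cK$ would have no pole in $|\zeta|>q$. This proves the lemma.

\subsection{Proof of Lemma~\ref{lem:key}}\label{pf:key}
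Condition on $\cF_k$ and relabel time $k$ as $0$. The symmetric tuples $(A_i)$ with $\norm{A_i}\le L$ and $\lambda_{\min}(A)\le-\theta$ form a compact set. So it suffices to fix one tuple and find $\eta,c>0$ that work whenever
\[
\max_i\norm{\nabla^2f_i(\ox^0)-A_i}\le\eta\quad\text{and}\quad a_0\le\eta .
\]
If $a_0>\eta$, the conclusion holds with $l=0$ once $c\le\eta$.

In this proof, constants may depend on the tuple and on all fixed parameters, but not on the state, the scaling sequence or $\eta$. Take $\mu,q,\Gamma$ as above and fix $i_*$ with $b_{i_*}\ne0$. Let $\mathcal B$ be the closed ball of radius $r_0=\epsilon_0\mu/(2\rho)$ around $\ox^0$. For $\eta\le\epsilon_0\mu/2$ we have $\norm{\nabla^2f_i-A_i}\le\epsilon_0\mu$ on $\mathcal B$. Put
\[
d=a_0\ \text{(mixed type)},\qquad d=\varsigma_0\ \text{(absolute type)}.
\]
The \emph{strength} of an innovation $z$ at time $j$ is $\max\{s_j,\norm z_{L^2}\}$ for the mixed type, and $s_j$ for the absolute type.

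\subsubsection{Linearization over a bounded horizon}
Fix a horizon $N$. Lemma~\ref{lem:fast} gives $a_{k+1}=O(a_k)$. Hence, up to time $N$, all iterates are within $O_N(\eta)$ of $\ox^0$ and all errors are $O_N(d)$.

Compare the run with the error-free run from the same state. Their difference is $O_N(d)$, and it solves \eqref{rcpp} with linear gradient maps given by averaged Hessians. These are within $O_N(\eta)$ of the $A_i$. So each innovation or mean iterate $o$ up to time $N$ has the form
\[
o=o_\circ+\sum_e\cK_{o,e}\,e+O_N(\eta d).
\]
Here $o_\circ$ is deterministic, the sum is over the errors, and $\cK_{o,e}$ is the response of $o$ to $e$ in the frozen system.

Listed in the order in which they are made, the errors are martingale differences, so they are centered and uncorrelated. If $e$ belongs to an innovation of strength $S$, then $\EE ee^\T\succeq\nu^2S^2I$. Therefore, for every deterministic vector $o'$,
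\begin{equation}\label{var}
\norm{o-o'}_{L^2}\ge\nu\norm{\cK_{o,e}}S-O_N(\eta d).
\end{equation}

\subsubsection{The activity reaches the tracker of agent $i_*$}
We claim that, for some $j\le2n$, row $i_*$ of $Z_y^j$ has strength at least $c_1d$, where $c_1>0$ is a constant. For the absolute type, take $j=0$. For the mixed type, put
\[
\Theta=s_0+\sum_{k=0,1}(\norm{Z_x^k}+\norm{Z_y^k}),
\]
and write $\approx$ for equality up to $O(\Theta)$. We first show that $a_0=O(\Theta)$ for every outcome.

The errors at times $0$ and $1$ are $\approx0$. Hence $H_x^1\approx H_x^0$ and $H_y^1\approx H_y^0$, and so $\tX^1\approx\tX^0$ and $\tY^1\approx\tY^0$. It follows that $X^2\approx X^1\approx R_\gamma\tX^0$, and then
\[
\tY^0\approx\tY^1\approx Y^1\approx C_\gamma\tY^0 .
\]
Thus $Y^1\approx u_C(\oy^1)^\T$. Multiplying $\tX^0\approx\tX^1\approx R_\gamma\tX^0-\Lambda Y^1$ by $\pi^\T$ gives $\oy^1\approx0$. Therefore $\tY^0\approx0$, $\Pi_R\tX^0\approx0$ and $X^1\approx\tX^0$. Now
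\[
\norm{Y^0}\le\norm{\tY^0}+L\norm{X^1-\tX^0}+L\norm\Lambda\norm{Y^0},
\]
and $L\norm\Lambda\le1/2$ for small $\kappa_0$, so $Y^0\approx0$. Consequently $X^0\approx\tX^0\approx H_x^0$, $H_y^0\approx0$ and $\nabla f(\ox^0)\approx\oy^0\approx0$. This proves $a_0=O(\Theta)$.

Taking $L^2$ norms, we see that some innovation at time $0$ or $1$ has strength at least a constant times $d$. In the frozen system, the following responses are read off from \eqref{rcpp}, for $i'\ne i$:
\begin{itemize}
\item row $i'$ of $Z_x^{k+1}$ to row $i$ of $E_x^k$: $\ \gamma_xR_{i'i}I+O(\kappa)$;
\item row $i$ of $Z_y^{k}$ to row $i$ of $E_x^k$: $\ -\gamma_x(1-R_{ii})A_i$;
\item row $i'$ of $Z_y^{k+1}$ to row $i$ of $E_y^k$: $\ \gamma_yC_{i'i}I+O(\kappa)$.
\end{itemize}
The constants in $O(\kappa)$ are structural. So for small $\kappa_0$ the first and third responses are nonzero along the edges of $R$ and of $C$, respectively. The second is nonzero for some $i$, because $A\ne0$ and all $R_{ii}<1$.

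By irreducibility, every innovation at time $0$ or $1$ is linked to row $i_*$ of some $Z_y^j$, $j\le2n$, by a chain of fewer than $2n$ nonzero responses. Apply \eqref{var} along the chain, with $o'=0$ and $\eta$ small. This proves the claim.

\subsubsection{A large displacement}
By Lemma~\ref{lem:pole}, choose $t$ with $\nu c_1\norm{\cK_t}\ge4\Gamma q^{t+2n}$. Put $N=t+2n$ and $k_1=j+t$. For small $\eta$, \eqref{var} gives $\norm{\ox^{k_1}-o'}_{L^2}\ge3\Gamma q^{k_1}d$. We deduce that, for a constant $c_2>0$,
\begin{equation}\label{kick}
\PP\big(\norm{\ox^{k_1}-o'}>2\Gamma q^{k_1}d\big)\ge c_2\quad\text{for every }o'.
\end{equation}
Indeed, $\ox^{k_1}$ ranges over a set of diameter $O(d)$. If the probability $P$ in \eqref{kick} is less than one, then always $\norm{\ox^{k_1}-o'}=O(d)$. Comparing second moments gives $5\Gamma^2d^2\le P\cdot O(d^2)$.

\subsubsection{Conclusion for the mixed type}
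Let $v^k=\ox^k-\ox^0$, and work on the event \eqref{kick} with $o'=\ox^0$. Let $T$ be the first time at which $\ox^T\notin\mathcal B$. For small $\eta$ we have $T>k_1$. For $k<T$,
\[
\norm{\nabla f(\ox^k)-Av^k}\le\epsilon_0\mu\norm{v^k}+d.
\]
By Lemma~\ref{lem:fast}, Lemma~\ref{lem:dich} applies with every finite horizon $T'\in[k_1,T]$. Taking $k=k_1$ in \eqref{dich} gives $\norm{v^{T'}}>q^{T'}d$. So $T$ is finite and $q^{T-1}d<r_0$. Since $d\ge\varsigma_0$, we get $T=O(\iota_0)$.

Because $d<q^{-T}\norm{v^T}$, \eqref{dich} also gives $\norm{v^k}\le2\Gamma q^{k-T}\norm{v^T}$ for $k\le T$. Fix an integer $l_0$ with $q^{l_0}\ge4\Gamma$. At $k=\max\{T-l_0,0\}$ we have $\norm{v^k}\le\norm{v^T}/2$. Hence one of the last $l_0$ steps has length at least $r_0/(2l_0)$. By \eqref{f1}, the activity at that step is at least $r_0/(2l_0M\lambda)$.

\subsubsection{Conclusion for the absolute type}
Here we compare two trapped runs, an idea taken from \cite{Jin}. Choose $T=O(\iota_0)$ with $T\ge k_1$ and $q^Td\ge2r_0$. Call a run trapped if all agents stay in $\mathcal B$ up to time $T$.

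The difference of two trapped runs is in setting (b), with $m_0=0$ and with averaged Hessians satisfying $\norm{A_i^k-A_i}\le\epsilon_0\mu$. In particular $\tau_k\le2\epsilon_0\mu$. By Lemma~\ref{lem:dich}, their mean iterates at time $k_1$ differ by at most $2\Gamma q^{k_1}d$. If a trapped run exists, use its mean iterate as $o'$ in \eqref{kick}. In either case, with probability at least $c_2$ some $x_i^l$ with $l\le T$ lies outside $\mathcal B$. Since $\norm{x_i^l-\ox^l}=O(a_l)$, the lemma follows.

\subsection{Proof of Theorem~\ref{thm:trap}}\label{pf:trap}
The iterates will follow an endless valley that winds around a circle. Three transverse coordinates take turns being unstable, while each is stable on average over a lap. Winding valleys are a classical source of nonconvergence \cite{Absil}, and the use of a fractal arc to order function values goes back to Whitney \cite{Whitney}. We need two published results.

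\emph{Assouad's theorem} \cite{Assouad}, for an interval: there are $N$, $M_S$ and $S:[0,1]\to\RR^N$ such that
\[
|a-a'|^{1/3}\le\norm{S(a)-S(a')}\le M_S|a-a'|^{1/3}.
\]

\emph{Whitney's extension theorem} \cite[Ch.~VI, Thm.~4]{Stein}: suppose that a $2$-jet on a closed set is bounded by $M_W$, and that its Taylor remainders for derivatives of order $j=0,1,2$, between points at distance $D$, are at most $M_WD^{3-j}$. Then it is the jet of a function on the whole space whose value, gradient, Hessian and Hessian Lipschitz constant are $O(M_W)$, with a constant depending only on the dimension. Closedness is no restriction, since such a jet extends to the closure by continuity.

\subsubsection{Normalization}
We construct a function $\Phi$ on $\RR^{p_0}$, $p_0=N+6$, and a point $x_\circ$. The Hessian of $\Phi$ and its Lipschitz constant will be bounded by an absolute constant $L_0$. We then set $f(x)=\vartheta\ell^2\Phi(x_\circ+x/\ell)$, which satisfies Assumption~\ref{as:f} for small $\vartheta$ and large $\ell$. For $p>p_0$ we add a small positive definite quadratic in the other coordinates. This does not affect the argument, which uses only the bound on the errors.

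In the variables $X/\ell$ and $Y/(\vartheta\ell)$, the method runs on $\Phi(x_\circ+\cdot)$ with step-size $\vartheta\lambda$. The recursion \eqref{rcpp} commutes with a common translation of $X$, $H_x$ and the objective. So we may assume that $f=\Phi$, that $L=L_0$, and that $\lambda$ is as small as we wish. By choosing $\ell$ last, we may also assume that $\varsigma_k=\varepsilon_1s_k$ and that all rows of $X^0$ and $H_x^0$ are within $\varepsilon_1$ of $x_\circ$, where $\varepsilon_1$ is as small as we wish after $\Phi$ is fixed.

Below, $O(\cdot)$ hides structural constants, and these are absolute in Steps 2 and 3. Fix a small structural $\epsilon>0$, then $k_*$ with $\beta^{k_*}\le\epsilon^3$, and then $\lambda$ with $\kappa k_*\le\epsilon^3$.

\subsubsection{The profiles}
We construct smooth functions $v:\RR\to(0,\epsilon^6]$ and $u:\RR\to[0,1]$, constant for $t\le0$, with
\[
|v'|,|v''|\le\epsilon v,\quad |u'|,|u''|,|u'''|\le\epsilon^2,\quad \int_{-2}^\infty v\le1,
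\]
and such that, for some $M_s<\infty$,
\begin{equation}\label{clock}
\int_0^t\frac{dt'}{v(t')}\le2\lambda k\ \Longrightarrow\ s_k\le M_s\,v(t)e^{-8u(t)/v(t)} .
\end{equation}

In case (i), put $\psi(v)=e^{-9/v}$ and $u\equiv1$. In case (ii), put $\psi(v)=v$ and, for now, $u\equiv0$. In both cases $\psi(v)\le ve^{-8u/v}$. Let $k_m$ be the number of indices $k$ with $s_k>\psi(2^{-m-1})$. Exchanging the order of summation shows that $\sum_m4^{-m}k_m$ is $O(\sum_k\iota_k^{-2})$ in case (i) and $O(\sum_ks_k^2)$ in case (ii). So it is finite.

Starting at $t=0$, let $v$ have consecutive plateaus of height $2^{-m}$ and length $2\lambda2^{-m}k_m$, for $m\ge m_*$. Join them by a fixed smooth halving profile of length $O(1/\epsilon)$. Suppose that the premise of \eqref{clock} holds and that $t$ is past plateau $m$ but not past plateau $m+1$. Then $k\ge k_m$, so $s_k\le\psi(2^{-m-1})\le\psi(v(t))$. Up to the end of the first plateau, \eqref{clock} holds by the choice of $M_s$.

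In case (ii), insert a detour right after plateau $m$ whenever $m$ is a power of two. First, $v$ rises to $32/m$ by successive doublings. Next, over a length $O(\epsilon^{-2})$, the function $u$ rises to $1$, stays there for a unit length, and returns to $0$. Then $v$ returns to $2^{-m}$ by halvings. Property \eqref{clock} persists, because $2^{-m-1}\le(32/m)e^{-m/4}$. The detour adds $O(\epsilon^{-2}/m)$ to $\int v$, and these amounts are summable.

In both cases, a large $m_*$ ensures $v\le\epsilon^6$ and $\int_{-2}^\infty v\le1$.

\subsubsection{The objective}
Let $V(t)=\int_t^\infty v$. Let $Z$ be the convolution of $S\circ V$ with a smooth probability kernel of small, absolute width. For $t>-1$, the upper bound on $S$ gives
\[
\norm{Z(t)-S(V(t))}\le\tfrac1{10}v(t)^{1/3},
\]
and shows that the first three derivatives of $Z$ are $O(v(t)^{1/3})$. Let $\mathcal T\subset\mathbb C\times\RR\times\RR^N$ be the open tube of points
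\[
(\zeta,z_0,z)=\big((1+\eta_1)e^{\mathrm it},\ u(t)+\eta_2,\ Z(t)+\eta_3\big)
\]
with $t>-1$ and $\norm\eta^2<v(t)$, where $\eta=(\eta_1,\eta_2,\eta_3)$.

Take two such points with $t'\ge t+1$, at distance $D$, and let $v_+=\max\{v(t),v(t')\}$. Then $V(t)-V(t')\ge v_+/2$, and
\begin{equation}\label{sep}
\begin{aligned}
D&\ge(V(t)-V(t'))^{1/3}-\tfrac15v_+^{1/3}-2v_+^{1/2}\\
&\ge\tfrac12(V(t)-V(t'))^{1/3}.
\end{aligned}
\end{equation}
So $(t,\eta)$ are well-defined coordinates on $\mathcal T$. Their Jacobian $J$, as functions of $(\zeta,z_0,z)$, satisfies $JJ^\T=I+O(\epsilon^2)$.

Define $\Phi_0=V(t)+\norm\eta^3$ on $\mathcal T$. Its gradient is $O(v)$ and its Hessian is $O(v^{1/2})$. We check Whitney's conditions for its jet. If $|t-t'|\le1$, the same formula, with a local branch of $\arg\zeta$, has an $O(1)$-Lipschitz Hessian along the segment between the two points, and Taylor's theorem applies. Otherwise, by \eqref{sep}, the two values differ by $O(D^3)$, both gradients are $O(D^2)$, and both Hessians are $O(D)$. Thus $\Phi_0$ extends to the whole space with absolute bounds.

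Add coordinates $w\in\RR^3$. With $\varphi_j=2\pi j/3$, where $\pi$ now denotes the number, put $h_j=1+4z_0\operatorname{Re}(e^{\mathrm i\varphi_j}\zeta)$ and
\[
\Phi(x)=\omega(x)\Big(\Phi_0+\frac12\sum_{j=1}^3h_jw_j^2\Big)+(1-\omega(x))\norm x^2 .
\]
Here $\omega$ is a fixed smooth cutoff, equal to $1$ on a fixed ball that contains the unit neighborhood of $\mathcal T\times\{0\}$. Then $\Phi$ is coercive and has the required bound $L_0\ge1$. Let $x_\circ$ be the point with $t=-1/2$, $\eta=0$ and $w=0$.

\subsubsection{The iterates follow the valley}
Let $(t_k,\eta^k,\ow^k)$ be the coordinates of $\ox^k$, and put $v_k=v(t_k)$. While the agents are in the region $\omega=1$, the column of \eqref{rcpp} that belongs to $w_j$ is in setting (b), with $A_i^k=h_j(x_i^k)$. Let $m_{j,k}$ be the quantity of Lemma~\ref{lem:fast} for this column. Define
\begin{align*}
P_{j,k}&=|\ow_j^k|+\tfrac{2M}{1-\beta}\lambda m_{j,k},\\
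B_j(t)&=\epsilon^2v(t)\exp\Big(-\frac{4u(t)(1+\sin(t+\varphi_j))}{v(t)}\Big).
\end{align*}
We prove that for all $k\ge k_*$ we have $t_k>-1$ and
\begin{equation}\label{ind}
\begin{gathered}
\int_0^{t_k}\frac{dt}{v(t)}\le2\lambda k,\qquad\norm{\eta^k}^2\le\epsilon v_k,\\
m_k\le\epsilon^2v_k,\qquad P_{j,k}\le B_j(t_k)\quad(j=1,2,3).
\end{gathered}
\end{equation}

\emph{Initial phase.} We have $\norm{\nabla\Phi(x_\circ)}=v(0)$ and $m_0=O(v(0))$. For small $\varepsilon_1$, induction with \eqref{f1} and \eqref{f2} gives, for $k\le k_*$,
\begin{gather*}
\norm{g^k}\le2v(0),\qquad m_k=O((\beta^k+\kappa)v(0)),\\
\norm{\ox^k-x_\circ}=O(\epsilon^3v(0)).
\end{gather*}
The same two inequalities for column $w_j$ show that $P_{j,k_*}\to0$ as $\varepsilon_1\to0$, uniformly over the runs. So \eqref{ind} holds at $k_*$.

\emph{Motion along the valley.} Assume \eqref{ind} at time $k$. By \eqref{clock} and the choice $\varepsilon_1\le\epsilon^3/M_s$,
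\[
\varsigma_k\le\epsilon B_j(t_k)\le\epsilon^3v_k.
\]
Since $\norm{\ow^k}=O(\epsilon^2v_k)$, the gradient $g^k$ equals $J^\T(-v_k,3\norm{\eta^k}\eta^k)$, padded with zeros, up to $O(\epsilon^2v_k)$. By \eqref{f1} and Taylor's theorem,
\begin{align*}
t_{k+1}&=t_k+\lambda v_k(1+O(\epsilon^2)),\\
\eta^{k+1}&=(1-3\lambda\norm{\eta^k})\eta^k+O(\lambda\epsilon^2v_k).
\end{align*}
On $[t_k,t_{k+1}]$ we have $|\log(v/v_k)|\le2\epsilon\lambda v_k$. The first inequality of \eqref{ind} at time $k+1$ follows. The map $y\mapsto y-3\lambda y^2$ is increasing in the relevant range, so
\[
\norm{\eta^{k+1}}\le\sqrt{\epsilon v_k}-2\lambda\epsilon v_k\le\sqrt{\epsilon v_{k+1}} .
\]
By \eqref{f2}, $m_{k+1}\le\beta\epsilon^2v_k+O(\epsilon^3v_k)\le\epsilon^2v_{k+1}$.

\emph{Transverse coordinates.} By \eqref{f3}, at times $k$ and $k+1$ all agents are within $O(v_k)$ of $\ox^k$. Put $c_{j,k}=4u(t_k)\cos(t_k+\varphi_j)$. For column $w_j$ we then have $\tau_k=O(\epsilon)$ and $\frac1n\sum_iA_i^k=1+c_{j,k}+O(\epsilon)$. Inequalities \eqref{f1} and \eqref{f2} give
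\begin{align*}
P_{j,k+1}&\le\big(1-\lambda(1+c_{j,k})+O(\lambda\epsilon)\big)|\ow_j^k|\\
&\quad+\tfrac{1+\beta}2\cdot\tfrac{2M}{1-\beta}\lambda m_{j,k}+O(\lambda\varsigma_k)\\
&\le\big(1-\lambda(1+c_{j,k})+O(\lambda\epsilon)\big)B_j(t_k).
\end{align*}
On the other hand, $v\,(\log B_j)'=-4u\cos(t+\varphi_j)+O(\epsilon)$, so
\[
B_j(t_{k+1})=\big(1-\lambda c_{j,k}+O(\lambda\epsilon)\big)B_j(t_k).
\]
For small $\epsilon$ this gives $P_{j,k+1}\le B_j(t_{k+1})$, and the induction is complete.

\subsubsection{Conclusion}
Since $v$ is positive and continuous, $t_k\to\infty$, with steps shorter than $1$. For every $t$ we have $\min_j\cos(t+\varphi_j)\le-1/2$. Also $\partial^2\Phi/\partial w_j^2=h_j$ at $\ox^k$. Hence, whenever $u(t_k)=1$,
\[
\lambda_{\min}(\nabla^2\Phi(\ox^k))\le-1+O(\epsilon)\le-\tfrac12.
\]
This happens for all $k$ in case (i), including the initial phase, and during every detour in case (ii). In the original variables we may take $\theta=\vartheta/2$. By Lemma~\ref{lem:budget}, the iterates are bounded and their cluster points are stationary, which proves the theorem.

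\end{document}
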